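# Pixel Detectors from Robust Training: Two-Layer Networks on the Bernoulli Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Training against an $\ell_\infty$ adversary changes what a network computes internally. Its input gradients become sparse and recognizable [2], and on MNIST its first-layer filters come to threshold individual pixels [3]. Collins, Li and Li [1] added two observations that they could not prove. On a Bernoulli model of binary images, a robust linear classifier discards every feature whose correlation with the label is below a threshold, and weights the others linearly. On MNIST, fully connected networks (FCs) are much harder to train robustly than convolutional networks (CNNs), and their gradients stay dense.

For linear classifiers, the link between $\ell_\infty$ robustness and soft thresholding is well understood [5, 6]. Schmidt et al. [4] show that linear classifiers cannot be robust in the Bernoulli model with weak features, while thresholding each pixel first is sufficient. For networks, particular training procedures are known to purify neurons or strengthen robust features on other data models [7, 8]. Closest to our question, Lunk et al. [9] study two-layer networks as width and sample size grow and regularization vanishes. They show that minimizers approach a Bayes classifier of minimal gradient and Barron norm, and that the gradient norm favors sparsity. To our knowledge, no earlier work identifies the optimal neurons in the Bernoulli model or shows that every robust network of moderate norm needs similar ones. We ask:

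*What must the hidden layer of a robust network look like, and which architectures can learn it?*

**Roadmap.** We answer both parts for networks with one hidden layer. Section 2 defines the setting, which is the modified Bernoulli model of [1] with an exact adversary.

In Section 3 we solve population adversarial training exactly, for the exponential loss with weight decay, provided that the features are weak or the weight decay is small. In every global minimizer of a sufficiently wide FC, each active neuron reads one pixel. The input gradient vanishes on saturated pixels, and the output weights obey a thresholding law of the form conjectured in [1]. We then show that localized neurons are necessary, whatever the loss or algorithm. If the features are polynomially weak and the ratio of norm to margin is polynomial, a network gains robust accuracy only from pixels that carry a constant share of some neuron's norm.

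In Section 4 we separate the architectures under gradient flow with a small initial output layer. On a Bernoulli model with polynomially weak features, a CNN with a constant number of channels becomes robust in unit time. An FC of any polynomial width gains essentially nothing over the constant classifier in any polynomial time.

## 2 Adversarial Training of Two-Layer Networks

**Data.** We use the following model from [1], which extends that of [4].

**Definition 1** (Modified Bernoulli model). *Fix $\theta^*\in\{\pm1\}^d$ and $\tau\in[0,\frac12)^d$. The label $y$ is uniform on $\{\pm1\}$. Given $y$, the pixels $x_j\in\{\pm1\}$ are independent, and $x_j=y\theta_j^*$ with probability $\frac12+\tau_j$.*

**Networks and attacks.** Let $\sigma(u)=\max(u,0)$. An FC of width $m$ and its norm are
$$f(x)=a_0+\sum_{i=1}^m a_i\,\sigma(w_i\cdot x+b_i),\qquad P(f)=\sum_{i=1}^m|a_i|\,\|w_i\|,$$
where $\|\cdot\|$ is Euclidean. Neuron $i$ is *active* if $a_iw_i\ne0$. Fix an attack radius $\epsilon\in(0,1)$ and put $r=1-\epsilon$. The robust margin is
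$$M_f(x,y)=\min_{\|\delta\|_\infty\le\epsilon}y f(x+\delta).$$
The *robust accuracy at margin $\gamma$* is $\mathbb P[M_f\ge\gamma]$.

**Definition 2** (Pixel detectors). *For $w\neq0$, the impurity $\iota(w,b)$ is the Euclidean distance from $(w,b)/\|w\|$ to the set $\{(\pm e_j,\pm r):j\le d\}$, capped at $1$. The two signs are chosen independently. A neuron of impurity zero is a pixel detector.*

A pixel detector reads one pixel and bends exactly at the limit of the adversary's reach.

## 3 Robust Networks for the Bernoulli Model

### 3.1 The exact optimum

Consider adversarial training with the exponential loss and weight decay, leaving the biases unpenalized:
$$\mathcal L_\lambda=\mathbb E\,e^{-M_f(x,y)}+\frac\lambda2\sum_{i=1}^m\left(a_i^2+\|w_i\|^2\right).\tag{1}$$
For $0<\lambda<r/2$, define $\tau^*\in(0,\frac12)$ by
$$\lambda=r\,\tau^*\prod_{j:\,\tau_j>\tau^*}\sqrt{\frac{1-4\tau_j^2}{1-4(\tau^*)^2}}.\tag{2}$$
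The right side increases continuously and strictly from $0$ to $r/2$, so $\tau^*$ is unique. With $\operatorname{clip}(u)=\max(-1,\min(u,1))$, set
$$f^*(x)=\sum_{j=1}^d\theta_j^*\beta_j\operatorname{clip}(x_j/r),\qquad \beta_j=\big(\operatorname{artanh}2\tau_j-\operatorname{artanh}2\tau^*\big)_+.\tag{3}$$

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ such that the following holds in every dimension. Suppose $m\ge2d$ and $\min(\tau^*,\max_j\tau_j)\le c_0\epsilon$. Then (1) attains its minimum. Every minimizer equals $f^*$ on all of $\mathbb R^d$, and all its active neurons are pixel detectors. Moreover, every network satisfies*
$$\sum_{i\text{ active}}|a_i|\,\|w_i\|\,\iota(w_i,b_i)\le\frac{\mathcal L_\lambda-\min\mathcal L_\lambda}{c_1\lambda}.\tag{4}$$

*Proof.* See Appendix A. $\square$

The condition on $\tau^*$ holds for every $\lambda\in(0,r/2)$ if all $\tau_j\le c_0\epsilon$. For arbitrary $\tau$, it holds whenever $\lambda\le c_0\epsilon r\prod_j\sqrt{1-4\tau_j^2}$.

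**Sparse gradients.** Away from the kinks, the optimal network has
$$\partial_jf^*(x)=\frac{\theta_j^*\beta_j}{r}\,\mathbf 1\{|x_j|<1-\epsilon\}.$$
The gradient vanishes at every pixel within $\epsilon$ of black or white, and in particular on exactly binary images. On an image with some grey pixels, it is supported on those grey pixels that have $\tau_j>\tau^*$.

**Thresholding.** The weight $\beta_j$ is zero below $\tau^*$, and is close to $2(\tau_j-\tau^*)$ for small $\tau_j>\tau^*$. This is the shape proposed for linear classifiers in [1]. For networks, the threshold is given by (2), and it depends on the weight decay and on the other features.

**The optimal FC computes a convolution.** The function (3) applies one $1\times1$ nonlinearity at every location and then a linear output layer. Weight decay alone would not produce this structure. A network of single-pixel neurons agrees on $\{\pm1\}^d$ with some $v\cdot x+v_0$ and has norm at least $\|v\|_1$. One neuron with a large bias gives the same clean predictions with norm $\|v\|$, which is smaller as soon as two pixels are used.

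### 3.2 Logistic loss and larger features

The same mechanism applies approximately to the logistic loss $\ell(u)=\log(1+e^{-u})$.

**Corollary 1.** *Let all $\tau_j$ equal $\tau\le c_0\epsilon$, let $m\ge2d$, and let $\lambda=\kappa\tau r$ for a fixed $\kappa\in(0,\frac12)$. Replace $e^{-M_f}$ in (1) by $\ell(M_f)$. If $\tau^2d$ is large enough in terms of $\kappa$, every network within $1/(\tau^2d)$ of the infimum satisfies*
$$\frac1{P(f)}\sum_{i\text{ active}}|a_i|\,\|w_i\|\,\iota(w_i,b_i)=O_\kappa\!\left(\frac1{\tau^2d}\right).$$

When the independent features are whole strokes, the optimal neurons are those strokes.

**Corollary 2.** *Let $u_1,\dots,u_d\in\{0,\pm1\}^D$ have disjoint supports of size $n$. Suppose the network sees, and the adversary perturbs, the image $z_0+\sum_jx_ju_j$, where $z_0$ is a fixed background. If the hypotheses of Theorem 1 hold with $\lambda/\sqrt n$ in place of $\lambda$, then in every minimizer of (1), each active $w_i$ is a multiple of some $u_j$.*

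Both corollaries are proved in Appendix A.

### 3.3 Robustness requires localized neurons

We now drop optimality altogether. For $\mu\in(0,1)$, let
$$J_\mu(f)=\{j:\ |w_{ij}|\ge\mu\|w_i\|\text{ for some active }i\}.$$
Write $\operatorname{Acc}(J)$ for the best clean accuracy achievable from the pixels in $J$. The Bhattacharyya bound on total variation gives $\operatorname{Acc}(J)\le\frac12+(\sum_{j\in J}\tau_j^2)^{1/2}$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $\nu,A>0$, and suppose $\max_j\tau_j\le d^{-\nu}$. There is $\mu=\mu(\epsilon,\nu,A)>0$ such that, for every $\gamma>0$, every two-layer network of any width with $P(f)\le d^A\gamma$ satisfies*
$$\mathbb P[M_f\ge\gamma]\le\operatorname{Acc}\big(J_\mu(f)\big)+o(1),\tag{5}$$
*uniformly as $d\to\infty$. With $\mu=d^{-1/4}$, the same bound holds for $P(f)\le d^{c\log d}\gamma$, where $c=c(\epsilon,\nu)>0$. Both statements hold for any $1$-Lipschitz activation.*

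*Proof.* See Appendix B. $\square$

For example, if all $\tau_j=\tau$, robust accuracy $0.6$ at a polynomial norm-to-margin ratio requires $\Omega(\tau^{-2})$ neurons that each place a constant share of their norm on one pixel. In contrast, one dense neuron attains the best clean accuracy.

The order $d^{\log d}$ cannot be improved. Appendix B.3 constructs a network of norm $d^{O(\log d)}$ with $J_{d^{-1/4}}=\emptyset$ whose robust accuracy at margin $1$ tends to one when all $\tau_j=\tau$ and $\tau^2d\to\infty$.

## 4 Gradient flow makes CNNs robust but stalls on FCs

Known separations between CNNs and FCs [11, 12] concern tasks that are already hard for FCs without an adversary. Lazy networks are known to be non-robust in other settings [10]. Here the clean task is linear, all layers are trained, and laziness is not assumed.

We compare an FC with the $m$-channel, $1\times1$ CNN
$$f(x)=a_0+\sum_{i=1}^m\sum_{j=1}^d a_{ij}\,\sigma(w_ix_j+b_i).$$
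Initialize independently, with $w_i\sim N(0,I/d)$ for the FC, $w_i\sim N(0,1)$ for the CNN, and $b_i$ uniform on $[-1,1]$. The initial output layer $a$, including $a_0$, is arbitrary with $\|a\|\le\log^{-2}d$. The usual initialization has $\|a\|$ of constant order.

All parameters $\Theta$ follow the gradient flow $\dot\Theta\in-\partial L(\Theta)$. Here $L=\mathbb E\,\ell(M_f)$ is the population adversarial logistic loss, without weight decay, and $\partial$ is the Clarke subdifferential.

**Theorem 3.** *Fix $\epsilon\in(0,1)$, $\nu\in(0,\frac12)$ and $A\ge1$. Let all $\tau_j=d^{-\nu}$ and $m\le d^A$. As $d\to\infty$, the following hold for every solution of the flow.*

1. *With probability at least $1-4e^{-cm}-o(1)$, where $c=c(\epsilon)>0$, the CNN has $L\le10\log^{-4}d$ at all times $t\ge1$. Its robust accuracy at margin $1$ is then $1-o(1)$.*
2. *With probability $1-o(1)$, the FC has $L\ge\log2-d^{-2A}$ at all times $t\le d^A$. Throughout this period, its robust accuracy at margin $d^{-A}$ is at most $\frac12+o(1)$.*

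*Proof.* See Appendix C. $\square$

An FC of width $2d$ can represent a robust solution, so for such widths the failure is one of optimization. The adversary hides almost all of the signal from dense neurons, and the loss has too little slope to localize them. The neurons of this CNN are localized from the start.

## 5 Concluding Remarks and Future Directions

For two-layer networks and weak Bernoulli features, the observations of [1] have a common explanation. Robust accuracy has to come from localized neurons. At the optimum of (1) those neurons are exact pixel detectors, which makes the gradient sparse. A CNN starts with localized neurons, whereas an FC started from a small output layer does not acquire them in polynomial time.

**Future Directions.** Exact optimality remains open for the logistic loss and for general correlations between pixels. Theorem 3 does not cover Adam, approximate attacks, schedules for $\epsilon$, or the alternation of clean and adversarial steps used in [1]. Any of these might help an FC escape. Finally, the FC in the experiments of [1] has two hidden layers. A second layer can undo a rotation made by the first, so a deep version of Theorem 2 would have to allow detectors in any layer.

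## A Proof of Theorem 1 and its corollaries

In Appendices A and B we change the signs of coordinates so that $\theta^*=\mathbf 1$.

We certify optimality by bounding the correlation of every neuron with one residual, as is usual for convex neural networks [13]. Our residual comes from a random attack that does not depend on the network.

### A.1 An inequality for one neuron

**Lemma 1.** *There are absolute constants $\alpha_0\in(0,\frac14]$ and $c_1\in(0,1)$ with the following property. Let $0\le q_j\le q\le\alpha_0\epsilon$, and let $X$ have independent coordinates with*
$$\mathbb P[X_j=-1]=\tfrac{1-q_j}2,\qquad\mathbb P[X_j=r]=\tfrac{q_j}\epsilon,\qquad\mathbb P[X_j=1]=\tfrac{1+q_j}2-\tfrac{q_j}\epsilon.$$
*Put $D(w,b)=\mathbb E\sigma(w\cdot X+b)-\mathbb E\sigma(-w\cdot X+b)$. Then for all $w\ne0$ and all $b$,*
$$|D(w,b)|\le qr\|w\|\big(1-c_1\iota(w,b)\big).$$

*Proof.* **Step 1: interpolation.** Each $X_j$ has mean zero. Let $\psi$ be the odd function that is linear on $[0,r]$ and on $[r,1]$, with $\psi(0)=0$, $\psi(r)=1$, and $\psi=0$ on $[1,\infty)$.

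For $u\ge0$, the difference $\sigma(X_j+u)-\sigma(-X_j+u)$ is $X_j$ plus the truncation of $X_j$ to $[-u,u]$. Its mean is $q_jr\psi(u)$, and this mean is odd in $u$. By homogeneity, for all $u$ and all $v\neq0$,
$$\mathbb E\sigma(vX_j+u)-\mathbb E\sigma(-vX_j+u)=q_jr\,v\,\psi(u/|v|).$$

For $s\in[0,1]$, let $\xi_j$ equal $X_j$ with probability $s$ and $-X_j$ otherwise, independently over $j$. Write $S=w\cdot\xi$ and $S_{-j}=S-w_j\xi_j$. Differentiating $\mathbb E\sigma(S+b)$ in $s$ gives
$$|D(w,b)|\le qr\sup_s\sum_jT_j,\qquad T_j=|w_j|\left|\mathbb E\,\psi\!\left(\frac{b+S_{-j}}{|w_j|}\right)\right|,$$
where $T_j=0$ if $w_j=0$.

Fix $s$ and put $\alpha=q/\epsilon$. The $\xi_j$ are independent, centered and bounded by $1$. Each takes either value $\pm1$ with probability at least $\frac12-\alpha$, and $\mathbb P[|\xi_j|\ne1]\le\alpha$. In particular $\operatorname{Var}\xi_j\ge\frac34$.

**Step 2: comparison with a halfspace.** Let $h=\operatorname{sgn}(S+b)$, with $\operatorname{sgn}0=1$. Given the other coordinates, $h$ is a nondecreasing function $h(v)$ of $v=w_j\xi_j$. Thus
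$$\mathbb E[vh(v)]=\mathbb E[v(h(v)-h(0))],$$
and the second integrand is nonnegative. If $|b+S_{-j}|<|w_j|$, it equals $2|w_j|$ at one of $v=\pm|w_j|$. Since $|\psi|\le\mathbf 1_{(-1,1)}$, we obtain
$$T_j\le\frac{\mathbb E[w_j\xi_jh]}{1-2\alpha}.\tag{6}$$

Reorder the coordinates and rescale $(w,b)$ so that $|w_1|=\|w\|_\infty=1$. Put $R=S_{-1}$ and $\rho^2=\sum_{j>1}w_j^2$.

**Step 3: neurons near an axis.** Let $\Delta=1-T_1$. Choose $\zeta\in\{\pm1\}$ with $T_1=\mathbb E\psi(\zeta(b+R))$, and set
$$V=\zeta(b+R)-r,\qquad t=\sqrt{\rho^2+(\zeta b-r)^2}.$$
Then $\mathbb EV^2\ge\frac34t^2$ and $\mathbb EV^4\le24t^4$. Also $1-\psi(u)\ge\min(1,|u-r|)$ for every $u$. The Paley–Zygmund inequality therefore gives an absolute $c_2\in(0,1]$ with
$$\Delta\ge c_2\min(1,t).\tag{7}$$

Since $\psi\le1$ and $\psi$ vanishes outside $(-1,1)$, we have $\mathbb P[|b+R|\ge1]\le\Delta$. Hence $h=\operatorname{sgn}(w_1\xi_1)$ outside an event of probability at most $\alpha+\Delta$. The variable $R$ is centered and independent of $\xi_1$, so Cauchy–Schwarz gives $\mathbb E[Rh]\le2\rho\sqrt{\alpha+\Delta}$. Summing (6) over $j>1$,
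$$\sum_jT_j\le1-\Delta+4\rho\sqrt\alpha+4\rho\sqrt\Delta.$$

Suppose $\rho\le\rho_0:=c_2/256$, and take $\alpha_0\le(c_2/16)^2$. By (7), $\rho\le\Delta/c_2$, so each of the last two terms is at most $\Delta/4$. Furthermore, $\iota(w,b)\le2\min(1,t)$ and $\|w\|\ge1$. Thus
$$\sum_jT_j\le1-\Delta/2\le\|w\|\big(1-c_2\iota(w,b)/4\big).$$

**Step 4: all other neurons.** Suppose $\rho>\rho_0$, and rescale so that $\|w\|=1$. We show that $|S|$ cannot be nearly constant, a simple instance of the phenomenon in [14]. Independence gives
$$\operatorname{Var}(S^2)\ge2\left(\tfrac34\right)^2\sum_{j\ne k}w_j^2w_k^2\ge1-\|w\|_\infty^2\ge\rho_0^2/2.$$
On the other hand, with $B=\mathbb E|S|\le1$,
$$\operatorname{Var}(S^2)\le\mathbb E(S^2-B^2)^2\le\mathbb E\Big[\big||S|-B\big|\,(|S|+1)^3\Big]\le C\sqrt{\operatorname{Var}|S|},$$
because $\mathbb ES^6$ is bounded by an absolute constant. So $B^2\le1-\operatorname{Var}|S|\le1-c_3$ for an absolute $c_3>0$. By (6), $\sum_jT_j\le B/(1-2\alpha)$. For small enough $\alpha_0$, this is at most an absolute constant below $1$. Since $\iota\le1$, the lemma follows. $\square$

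### A.2 Optimality and uniqueness

Take $c_0=\alpha_0/2$ and $q_j=2\min(\tau_j,\tau^*)$. Lemma 1 applies with $q=\max_jq_j\le2\tau^*$. Let $Z$ be the product in (2), so that $\lambda=r\tau^*Z$.

Under the data law, $\mathbb P[yx_j=\pm1]\propto\exp(\pm\operatorname{artanh}2\tau_j)$. It follows that $\mathbb Ee^{-y\beta\cdot x}=Z$. Let $\tilde{\mathbb E}$ denote expectation after reweighting by $e^{-y\beta\cdot x}/Z$. Under the new law, $y$ is uniform, and given $y$ the variables $yx_j$ are independent with means $q_j$.

Attack $x$ as follows. Independently for each $j$ with $x_j=y$, replace $x_j$ by $ry$ with probability $2q_j/(\epsilon(1+q_j))$. Call the result $z$. Under the reweighted law, $yz$ is independent of $y$ and distributed as $X$. Also $f^*(z)=\beta\cdot x$. Every network therefore satisfies
$$\mathbb Ee^{-M_f}\ge\mathbb Ee^{-yf(z)}=Z\,\tilde{\mathbb E}e^{-y(f-f^*)(z)}\ge Z\big(1+\tilde{\mathbb E}[yf^*(z)]-\tilde{\mathbb E}[yf(z)]\big).\tag{8}$$

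The identity $\operatorname{clip}(u/r)=(\sigma(u+r)-\sigma(u-r))/r-1$ represents $f^*$ with at most $2d$ neurons and norm $P^*=2\|\beta\|_1/r$. Since $q_j=2\tau^*$ wherever $\beta_j>0$,
$$Z\,\tilde{\mathbb E}[yf^*(z)]=2\tau^*Z\|\beta\|_1=\lambda P^*.$$
Let $I(f)$ be the left side of (4). Lemma 1 gives
$$Z\,\tilde{\mathbb E}[yf(z)]=\frac Z2\sum_ia_iD(w_i,b_i)\le\lambda\big(P(f)-c_1I(f)\big).\tag{9}$$
Consequently,
$$\mathcal L_\lambda\ge\mathbb Ee^{-M_f}+\lambda P(f)\ge Z+\lambda P^*+c_1\lambda I(f).\tag{10}$$
The function $f^*$ is constant on each attack box. After rescaling its neurons so that $|a_i|=\|w_i\|$, it has $\mathcal L_\lambda=Z+\lambda P^*$. This proves optimality and (4).

Now suppose $\mathbb Ee^{-M_f}+\lambda P(f)=Z+\lambda P^*$, as holds for any minimizer. Then $I(f)=0$. So $f-f^*$ is a sum of continuous, piecewise affine functions $g_j(x_j)$ with kinks only at $\pm r$. Equality in (8) forces $f=f^*$ on the support of $z$.

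If $q_j>0$, this makes $g_j$ constant on $\{-1,r,1\}$ and on $\{-1,-r,1\}$. It is therefore constant on $\mathbb R$. If $q_j=0$, then $\beta_j=0$ and every detector for pixel $j$ has $D=0$, so equality in (9) excludes such a detector from being active. Hence $f-f^*$ is constant, and the constant is zero. $\square$

### A.3 The corollaries

*Proof of Corollary 1.* Apply the same attack with $q_j=2\tau$ and no reweighting. Write $N=\tau rP(f)$ and $K=\tau rI(f)$. Lemma 1 gives $\mathbb EM_f\le N-c_1K$.

The function $g(u)=\ell(u)+\kappa u$ is strictly convex, with minimizer $u_\kappa=\log\frac{1-\kappa}\kappa>0$. By Jensen's inequality, the objective is at least
$$g(N-c_1K)+\kappa c_1K.$$
The network $\frac{u_\kappa}{2\tau d}\sum_j\operatorname{clip}(x_j/r)$ has penalty $\kappa u_\kappa$. Its robust margin has mean $u_\kappa$ and variance at most $u_\kappa^2/(4\tau^2d)$. Since $\ell''\le\frac14$, its objective is at most $g(u_\kappa)+u_\kappa^2/(32\tau^2d)$.

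Comparing the two bounds gives $K=O_\kappa(1/(\tau^2d))$ and $N\to u_\kappa$ as $\tau^2d\to\infty$. The ratio in the corollary is $K/N$. $\square$

*Proof of Corollary 2.* Given a network $f$ on $\mathbb R^D$, put $g(x)=f(z_0+\sum_jx_ju_j)$. Because the supports are disjoint, each attack on $g$ is an attack on $f$. Also $P(g)\le\sqrt nP(f)$, with equality only if every active $w_i$ lies in the span of the $u_j$. The objective of $f$ is thus at least
$$\mathbb Ee^{-M_g}+(\lambda/\sqrt n)P(g).$$
The minimum of this expression is attained as the objective of $f(z)=f^*\big((u_j\cdot(z-z_0)/n)_{j\le d}\big)$, where $f^*$ is defined with $\lambda/\sqrt n$. So any minimizer has its active weights in the span, and by (10) its associated $g$ has only pixel detectors. $\square$

## B Proof of Theorem 2

Moment matching is a familiar source of robustness lower bounds [15]. We use it to show that a small perturbation can imitate rare, complete flips of the pixels outside $J_\mu$. Hypercontractivity then turns a statement about average outputs into one about signs.

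Fix an integer $k\ge2$ and write $P=P(f)$ and $J=J_\mu(f)$. Let $N$ be a sum of $k$ independent vectors, each with independent coordinates of density $s^{-1}\cos^2(\pi t/2s)$ on $[-s,s]$, where $s=\epsilon/2k$. Let $u$ be uniform on $[-\epsilon/2,\epsilon/2]^d$. Define
$$F(x)=\mathbb Ef(x+N),\qquad\bar F(x)=\mathbb EF(x+u),$$
$$H=(30/\epsilon)^k,\qquad\eta=(H+2)(35/\epsilon)^k\mu^{k-1}P.$$

### B.1 Robustness survives random flips

**Lemma 2.** *Fix $x\in\{\pm1\}^d$. Obtain $x'$ by flipping each $x_j$ independently with probability $p_j\le p$, where $p_j=0$ for $j\in J$. Suppose $0<\vartheta:=4pH^2\le1$, and let $\gamma_x=\min_{\|\delta\|_\infty\le\epsilon}f(x+\delta)$. Then $\mathbb E\bar F(x')\ge\gamma_x-\eta$. If $\gamma_x\ge\gamma>0$, then also*
$$\mathbb P[\bar F(x')\le0]\le4\left[(1+\sqrt d\,P/\gamma)^{2\vartheta}-1\right]+4\eta^2/\gamma^2.\tag{11}$$

*Proof.* **Step 1: $F$ is nearly polynomial in each pixel outside $J$.** The one-dimensional density above has Fisher information $\pi^2/s^2$. The derivative of its $d$-fold product along any unit vector therefore has $L^1$ norm at most $\pi/s$.

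A smoothed neuron remains a function of $w_i\cdot x$. Differentiate it $k+1$ times along $w_i/\|w_i\|$, placing one derivative on the activation and one on each noise density. This gives
$$|\partial_j^{k+1}F|\le\left(\frac{2\pi k}\epsilon\right)^k\sum_{i\text{ active}}|a_i|\,\|w_i\|\left(\frac{|w_{ij}|}{\|w_i\|}\right)^{k+1}.$$
Let $\eta_j$ be this bound multiplied by $2^{k+1}/(k+1)!$. With the other coordinates fixed, Taylor's theorem puts $F$ within $\eta_j$ of a polynomial of degree $k$ in the $j$th coordinate on $[-2,2]$. Using $k^k/k!\le e^k$,
$$\sum_{j\notin J}\eta_j\le(35/\epsilon)^k\mu^{k-1}P.$$

**Step 2: imitating a flip.** Let $v$ be uniform on $[-\epsilon/2,\epsilon/2]$, with orthonormal Legendre polynomials $L_n$. Put $h=\sum_{n=1}^k\mathbb E[L_n(v-2)]L_n$. Then $\mathbb Eh(v)=0$, and every polynomial $g$ of degree at most $k$ satisfies
$$\mathbb E[g(v)h(v)]=\mathbb E[g(v-2)-g(v)].$$
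The standard bounds $|L_n(v)|\le\sqrt{2n+1}$ and $|L_n(v-2)|\le\sqrt{2n+1}\,(10/\epsilon)^n$ give $|h(v)|\le H$.

Let $\xi_j\in\{0,1\}$ indicate a flip. Define two operators on functions of the $j$th coordinate:
$$(A_jg)(\xi_j)=\mathbb E\,g\big((1-2\xi_j)x_j+v\big),\qquad(B_jg)(\xi_j)=\mathbb E\big[g(x_j+v)\,(1+\xi_jh(x_jv))\big].$$
They agree when $\xi_j=0$, and they agree on polynomials of degree at most $k$. Hence $|(A_j-B_j)F|\le(H+2)\eta_j$.

Let $Q_j$ have density $1+p_jh(x_jv)\ge\frac12$ relative to the law of $v$. Set
$$g_j(v)=\frac{h(x_jv)}{1+p_jh(x_jv)}.$$
Then $|g_j|\le2H$ and $\mathbb E_{Q_j}g_j=0$, and
$$(B_jg)(\xi_j)=\mathbb E_{Q_j}\big[g(x_j+v)\,(1+(\xi_j-p_j)g_j(v))\big].\tag{12}$$
It follows that $\mathbb E_{\xi_j}(B_jg)^2\le(\mathbb E_{Q_j}g)^2+\vartheta\operatorname{Var}_{Q_j}g$. So $B_j$, and any tensor product of the $B_j$, is an $L^2$ contraction.

Put $G=B_1\cdots B_dF$, and note that $\bar F(x')=A_1\cdots A_dF$. Their difference telescopes:
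$$\bar F(x')-G=\sum_{j\notin J}B_1\cdots B_{j-1}A_{j+1}\cdots A_d\,(A_j-B_j)F.$$
The $A_j$ contract the supremum norm, so
$$\|\bar F(x')-G\|_{L^2(\xi)}\le\eta.\tag{13}$$
With $Q=\prod_jQ_j$, we have $M:=\mathbb EG=\mathbb E_{u\sim Q}F(x+u)\ge\gamma_x$, because $\|u+N\|_\infty\le\epsilon$. This proves the first claim.

**Step 3: concentration.** Assume $\gamma_x\ge\gamma>0$. Let $\phi_j=\sqrt{p_j(1-p_j)/\vartheta}\;g_j$, so that $|\phi_j|\le1$. Draw $u\sim Q$, and then draw independent signs $\omega_j$ with conditional means $\phi_j(u_j)$.

The vector $\omega$ is uniform on $\{\pm1\}^d$. The function $\Phi(\omega)=\mathbb E[F(x+u)\mid\omega]$ has Fourier coefficients
$$\hat\Phi(S)=\mathbb E_Q\Big[F(x+u)\prod_{j\in S}\phi_j(u_j)\Big].$$
Expanding the product of the kernels (12) gives the equality below. The inequality is Bonami's hypercontractive inequality [16, Chapter 9]:
$$\mathbb EG^2=\sum_S\vartheta^{|S|}\hat\Phi(S)^2\le\|\Phi\|_{1+\vartheta}^2.$$
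Since $F$ is $P$-Lipschitz, $0\le\Phi\le M+\sqrt dP$. Also $\mathbb E\Phi=M\ge\gamma$. Therefore
$$\mathbb EG^2\le M^2(1+\sqrt dP/\gamma)^{2\vartheta}.$$
Chebyshev's inequality bounds $\mathbb P[G\le M/2]$ by the first term of (11). By (13), the second term bounds $\mathbb P[|\bar F(x')-G|\ge\gamma/2]$. $\square$

### B.2 Erasing the label

For every $j\notin J$ with $x_j=y$, flip $x_j$ with probability $2\tau_j/(1+2\tau_j)\le p:=2d^{-\nu}$. Outside $J$, the resulting $x'$ is uniform and independent of $(x_J,y)$. Thus
$$\mathbb P[y\bar F(x')>0]\le\operatorname{Acc}(J).$$

Take $k=\lfloor\nu\log d/(4\log(30/\epsilon))\rfloor$. Then $\vartheta\le8d^{-\nu/2}$ and $\eta\le(C\sqrt\mu/\epsilon^2)^kP$ for an absolute $C$. A sufficiently small constant $\mu$ gives $\eta\le d^{-A-1}P$. The choice $\mu=d^{-1/4}$ gives $\eta\le d^{-2c\log d}P$ for some $c(\epsilon,\nu)>0$.

Under the corresponding bound on $P/\gamma$, the right side of (11) tends to zero. Apply Lemma 2 to $yf$ at each $(x,y)$ with $M_f\ge\gamma$. This yields (5). The activation was used only through its Lipschitz constant. $\square$

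We record a consequence for Appendix C. If $J$ is empty, then $x'$ is independent of $y$, so $\mathbb E[y\bar F(x')]=0$. The first claim of Lemma 2 then gives, for $\mu=\mu(\epsilon,\nu,A)$ and large $d$,
$$J_\mu(f)=\emptyset\quad\Longrightarrow\quad\mathbb EM_f\le d^{-A-1}P(f).\tag{14}$$

### B.3 Dense neurons suffice at norm $d^{O(\log d)}$

We use the amplification polynomial familiar from robust polynomial approximation [17]:
$$g(t)=2\,\mathbb P\big[\operatorname{Bin}(k,\tfrac{2+t}4)>\tfrac k2\big]-1.$$
For some $k=O_\epsilon(\log d)$, Hoeffding's inequality gives $|g(t)-\operatorname{sgn}t|\le1/(2d)$ whenever $r\le|t|\le2$. The coefficients of $g$ have size at most $C^k$.

Let $v=\mathbf 1/\sqrt d$ and $s=1/(k\sqrt d)$. For $n\le k$,
$$x_j^n=\frac1{n!\,s^n}\sum_{l=0}^n(-1)^{n-l}\binom nl\big((v+lse_j)\cdot x\big)^n.$$
Each direction $w=v+lse_j$ has $\|w\|_\infty\le2\|w\|/\sqrt d$, and $|w\cdot x|\le4\sqrt d$ on $[-2,2]^d$. On $[-4\sqrt d,4\sqrt d]$, piecewise linear interpolation approximates $t^n$ arbitrarily well by ReLUs of total coefficient at most $(C\sqrt d)^k$.

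We obtain a network of norm $d^{O(k)}$, using only these directions, that is within $\frac12$ of $\sum_jg(x_j)$ on $[-2,2]^d$. It satisfies $M_f(x,y)\ge y\sum_jx_j-1$. For equal $\tau_j=\tau$ with $\tau^2d\to\infty$, this is at least $1$ with probability tending to one. $\square$

## C Proof of Theorem 3

Write $\Theta=(a,W)$, where $W$ contains the hidden weights and biases. We use two properties of the flow.

First, $L$ is locally Lipschitz and definable in the real exponential field. For such a function, every absolutely continuous solution of $\dot\Theta\in-\partial L$ satisfies $\dot L=-\|\dot\Theta\|^2$ almost everywhere [18, Section 5].

Second, $L$ is convex in $a$. So for every $a'$,
$$\langle-\dot a,\,a-a'\rangle\ge L(a,W)-L(a',W).\tag{15}$$
Indeed, this inequality holds for gradients, and passes to their limits and convex combinations.

Both parts of the theorem follow from one length estimate of Łojasiewicz type.

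**Lemma 3.** *Let $0<\delta\le1$ and $\|a(0)\|\le R$. Suppose that on the ball $\|W-W(0)\|\le\delta$ there is an $R$-Lipschitz map $a^*(W)$ with $\|a^*(W)\|\le R$ and $L(a^*(W),W)\le L_*$. If $\eta>0$ and $3R\log(L(0)/\eta)<\delta$, then the flow reaches $L\le L_*+\eta$ by time $9R^2/\eta$. Its length up to the first such time is at most $3R\log_+(L(0)/\eta)$.*

*Proof.* Consider the period during which $E=L-L_*>\eta$ and the length is less than $\delta$. By (15), the motion of $a$ does not increase $\|a-a^*(W)\|$. The motion of $W$ increases it by at most $R\delta$ in total. Hence $\|a-a^*(W)\|\le3R$, and (15) gives $\|\dot\Theta\|\ge E/(3R)$. Therefore
$$-\frac d{dt}\log E\ge\frac{\|\dot\Theta\|}{3R},\qquad\frac d{dt}\frac1E\ge\frac1{9R^2}.$$
Integrating bounds both the length and the duration. The length bound is less than $\delta$, so the period ends with $E\le\eta$. $\square$

Take $R=\log^{-2}d$. For either architecture, $L(0)$ is polynomially bounded in $d$ with probability $1-o(1)$. For any $\eta$ that is at least inverse polynomial, the length bound of Lemma 3 is therefore $O(1/\log d)$.

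**The CNN.** Channel $i$ has its kink at $t_i=-b_i/w_i$. Classify channels with $|w_i|\in[\frac12,1]$ and $|t_i|\in[\frac r3,\frac{2r}3]$ into four types, according to the signs of $w_i$ and $t_i$. With probability at least $1-4e^{-cm}$, all four types occur. Choose one channel of each type.

On a ball of radius $\delta=\delta(\epsilon)$, these channels keep their signs and satisfy $|w_i|\ge\frac14$ and $|t_i|\in[\frac r4,r]$. For the two channels with $w_i>0$, numbered so that $t_1<t_2$, the ramp
$$\frac1{t_2-t_1}\left(\frac{\sigma(w_1u+b_1)}{w_1}-\frac{\sigma(w_2u+b_2)}{w_2}\right)$$
equals $\mathbf 1\{u>0\}$ for $|u|\ge r$. The other two channels similarly give $\mathbf 1\{u<0\}$. The difference is $\operatorname{sgn}u$, with coefficients that are $O_\epsilon(1)$ and $O_\epsilon(1)$-Lipschitz in $W$.

Let $a^*(W)$ apply this combination at pixel $j$ with weight $s\theta_j^*$, where $s=d^{\nu-1}\log d$, and set $a_0^*=0$. Its norm and Lipschitz constant are $O_\epsilon(s\sqrt d)$, which is at most $R$ for large $d$. Its robust margin is $sy\,\theta^*\cdot x$. Since $\ell(u)\le e^{-u}$, Hoeffding's lemma gives
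$$L(a^*(W),W)\le\exp\big(-2d^{1-\nu}s+ds^2/2\big)\le1/d.$$
Apply Lemma 3 with $L_*=1/d$ and $\eta=9R^2$. By time $1$ the loss is at most $10\log^{-4}d$, and it never increases. Finally, $\mathbb P[M_f<1]\le L/\ell(1)$.

**The FC.** Let $\mu=\mu(\epsilon,\nu,3A)$ and $\delta=\mu/10$. With probability $1-o(1)$, all initial neurons have $\frac12\le\|w_i\|\le2$ and $\|w_i\|_\infty\le d^{-1/3}$. For large $d$, every network within distance $\delta$ of $\Theta(0)$ then has
$$J_\mu(f)=\emptyset,\qquad P(f)\le3\sqrt m\le d^A.$$
By (14), applied with $3A$, and Jensen's inequality, $L\ge\log2-d^{-2A}$ throughout this ball.

Apply Lemma 3 with $a^*=0$, $L_*=\log2$ and $\eta=d^{-2A}$. The flow reaches $L\le\log2+d^{-2A}$ after length $O(1/\log d)$. While it remains in the ball, the loss can fall by at most a further $2d^{-2A}$. By Cauchy–Schwarz and $\dot L=-\|\dot\Theta\|^2$, the additional length up to time $d^A$ is at most $\sqrt{2d^{-A}}$.

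The total length is $o(1)<\delta$, so the flow stays in the ball until time $d^A$. This proves the loss bound. Theorem 2, with $\gamma=d^{-A}$ and $\operatorname{Acc}(\emptyset)=\frac12$, gives the accuracy bound. $\square$
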